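\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Weighted graphs have exactly three obstructions\\ to the Edmonds--Johnson property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Pia recently disproved the conjecture of Gerards and Schrijver on totally half-modular matrices of strong
Chv\'atal rank at most $1$. His counterexample is encoded by a graph in which some edges have half length. We ask which
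of these weighted graphs have strong Chv\'atal rank at most $1$, and we give a complete answer. They encode precisely the
totally half-modular matrices whose rows and bounds form a graphic matroid, and such a matrix has strong Chv\'atal rank at
most $1$ if and only if it avoids three specific minors, of size $3\times3$, $5\times6$ and $5\times7$. The proof removes
small separations by polyhedral arguments. It then draws the remaining graph in the plane with all edges of half length on one
face, where the theorem of Edmonds and Johnson applies.
\end{abstract}

\section{Introduction}\label{sec:intro}

We write $P'$ for the Chv\'atal closure of a rational polyhedron $P$, and $P_I$ for its integer hull. An integral matrix $A$
has the \emph{Edmonds--Johnson property} (\emph{EJ property}), or strong Chv\'atal rank at most $1$, if $P'=P_I$ whenever
\begin{equation}\label{eq:P}
P=\{x:\ b\le Ax\le c,\ l\le x\le u\}
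\end{equation}
and $b,c,l,u$ are integral. The matrix is \emph{totally half-modular} (\emph{THM}) if all its nonsingular square submatrices
have half-integral inverses. Both properties pass to \emph{minors} (see~\cite{DMZ,DP}), which are obtained by deleting, permuting
and negating rows and columns, halving even rows, and pivoting on entries equal to $1$. Matrices that differ only by pivots,
permutations and signs are \emph{equivalent}. A \emph{minimal obstruction} is a THM matrix that lacks the EJ property while
all its minors with fewer rows plus columns have it.

Edmonds and Johnson~\cite{EJ} proved the property for the integral matrices with columns of $\ell_1$-norm at most $2$. Del Pia
and Zambelli~\cite{DZ}, extending work of Conforti, Gerards and Zambelli~\cite{CGZ}, proved it for totally unimodular matrices
with two nonzero entries per row in which some columns are doubled. Excluded minors were determined by Gerards and
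Schrijver~\cite{GS} for the matrices with rows of $\ell_1$-norm at most $2$, and by Del Pia, Musitelli and Zambelli~\cite{DMZ} for THM
incidence matrices of bidirected graphs with some doubled columns. Gerards and Schrijver conjectured that two matrices, $A_3$ and $A_4$, are
the only minimal obstructions. Del Pia~\cite{DP} refuted this with a matrix $A_6$. He stated two more counterexamples, $A_6^+$ and
$A_7$, and asked whether these five matrices form a complete list~\cite[Question~6.1]{DP}. We need three of them:
\[
A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\quad
A_6=\begin{pmatrix}0&0&1&-1&0&0\\0&1&1&0&2&0\\0&1&0&1&0&2\\1&0&1&0&2&0\\1&0&0&1&0&2\end{pmatrix},\quad
A_7=\begin{pmatrix}0&0&1&-1&2&-2&2\\0&1&1&0&2&0&0\\0&1&0&1&0&2&0\\1&0&1&0&2&0&0\\1&0&0&1&0&2&0\end{pmatrix}.
\]

\subsection*{The characterization}

To study $A_6$ and its minors, Del Pia encodes rows and bounds by the edges of a \emph{weighted graph}, in which some edges
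are \emph{light}, that is, have half length. In~\cite{DP} these graphs are a tool for one matrix. We take them as the object of study, and
ask which weighted graphs have the EJ property.

The class has an intrinsic description. Let $M(A)$ be the matroid over $\Q$ formed by the rows of $A$ and the unit vectors. Weighted
graphs encode exactly the THM matrices $A$ for which $M(A)$ is graphic (Lemma~\ref{lem:encode}). These include all transposes of network
matrices with an arbitrary set of doubled columns. The corresponding integer programs are systems of difference constraints in which prescribed differences
must be even.

\begin{theorem}\label{thm:main}
Let $A$ be a totally half-modular matrix such that $M(A)$ is graphic. Then $A$ has the EJ property if and only if it has no minor
equal to $A_3$, $A_6$ or $A_7$.
\end{theorem}

\begin{corollary}\label{cor:three}
Up to equivalence, the minimal obstructions with a graphic matroid are exactly $A_3$, $A_6$ and $A_7$.
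\end{corollary}

So Question~6.1 of~\cite{DP} has a positive answer for graphic matroids. In the classes of~\cite{DMZ,GS} the original conjecture
is true. As far as we know, Theorem~\ref{thm:main} is the first complete list of excluded minors for a class in which it is false. We do not
settle the question for general THM matrices.

\subsection*{Proof ideas}

\paragraph{Two basic classes (Section~\ref{sec:graphs}).} A weighted graph has the EJ property if its light edges form a connected
subgraph, by~\cite{DZ}, or if it has a plane drawing with all light edges on one face, by~\cite{EJ}. We show that a smallest counterexample
to Theorem~\ref{thm:main} belongs to one of these classes.

\paragraph{Small separations (Section~\ref{sec:sep}).} We regard a point of an integer hull as the mean of a random lattice point. Random
points on the two sides of a separation can be glued if they have the same distribution on the common vertices. We obtain this by minimizing a
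variance on each side.

\paragraph{Pieces without light edges (Section~\ref{sec:pieces}).} Such a piece, attached at three vertices, can be replaced by a small standard
piece if three parity probabilities can be chosen consistently. Any two of them can. A conflict among all three is witnessed by three paths, and
uncrossing these paths produces one of the excluded minors. This is the only step in which $A_6$ and $A_7$ appear.

\paragraph{Planarity (Sections~\ref{sec:coherent} and~\ref{sec:proof}).} The remaining graph is essentially $3$-connected. Excluding $A_3$ forces
all cycles through two light edges to traverse them in the same relative direction. The two paths theorem then gives the drawing.

\section{Weighted graphs}\label{sec:graphs}

In this section we translate polyhedra, cuts and minors into the language of graphs, following~\cite{DP}. We also prove the easy direction of
Theorem~\ref{thm:main}.

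\paragraph{Graphs and matrices.} A \emph{weighted graph} is a connected graph $\Gamma=(V,E)$ in which every edge is \emph{heavy} or \emph{light}.
Points $x\in\R^V$ are always taken modulo the constant vectors. The \emph{form} of an edge $uv$ is $x_u-x_v$ if the edge is heavy, and
$\frac12(x_u-x_v)$ if it is light. The \emph{classes} of $\Gamma$ are the vertex sets of the components of the spanning subgraph of light edges. A class is
\emph{trivial} if it has one vertex. The points at which all forms are integral make up the lattice
\[
\Lambda:=\{x\text{ integral}:\ x_u\equiv x_v \pmod 2\text{ whenever $u$ and $v$ lie in one class}\}.
\]
An integral matrix is \emph{encoded} by $\Gamma$ if its rows and the unit vectors are the forms of the edges, up to signs and a linear change of
coordinates. Call a spanning tree a \emph{basis} if its light edges span every class. The forms of a basis are coordinates for $\Lambda$, and in these
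coordinates the other forms are the rows of a matrix encoded by $\Gamma$.

\begin{lemma}\label{lem:encode}
An integral matrix $A$ is encoded by a weighted graph if and only if $A$ is THM and $M(A)$ is graphic. Two matrices encoded by the same graph are
equivalent.
\end{lemma}

\begin{proof}
If $\Gamma$ encodes $A$, then $M(A)$ is its cycle matroid, and the proof of~\cite[Proposition~2.4]{DP} shows without change that $A$ is THM. Conversely,
a graphic matroid has only one representation over $\Q$, up to coordinates and scaling of the elements~\cite{Oxl}. So the elements of $M(A)$ are
$\pm\lambda_{uv}(x_u-x_v)$, for the edges $uv$ of a connected graph and some $\lambda_{uv}>0$. As $A$ is THM, every element has half-integral coordinates
in every basis of $M(A)$. Hence, for edges $g,h$ of a common cycle, $\lambda_g/\lambda_h$ and its inverse are half-integral, and
$\lambda_g/\lambda_h\in\{\frac12,1,2\}$. Rescaling each block of the graph makes all $\lambda_g$ equal to $1$ or $\frac12$.

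Let $B$ and $B'$ be the sets of edges that give the unit vectors of two encoded matrices. If $B\ne B'$, the submatrix of the first matrix with rows
$B'\setminus B$ and columns $B\setminus B'$ is unimodular. It has an odd entry, which must be $\pm1$, and pivoting there decreases $|B'\setminus B|$.
\end{proof}

\paragraph{Cuts.} An \emph{instance} on $\Gamma$ is the polytope given by an integral lower and upper bound on each form. Its Chv\'atal closure and
integer hull are taken with respect to $\Lambda$. The instances are the polytopes~\eqref{eq:P} of any encoded matrix, so we may speak of the EJ property
of $\Gamma$. A \emph{side} is one of the two inequalities of a \emph{heavy} edge. For a multiset $\mu$ of sides, $s_\mu(x)$ is the sum of their slacks at
$x$. We call $\mu$ \emph{odd} if $s_\mu(x)$ is odd for all $x\in\Lambda$.

\begin{lemma}\label{lem:closure}
For every instance $P$, we have $P'=\{x\in P:\ s_\mu(x)\ge1\text{ for all odd }\mu\}$.
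\end{lemma}

\begin{proof}
By a theorem of Appa and Kotnyek~\cite{AK} (see~\cite[Lemma~3.1]{DP}), this holds if $\mu$ may also contain bounds on forms of light edges. Write such an
odd $\mu$ as $\mu_1+\mu_2$, with $\mu_1$ heavy and $\mu_2$ light. Adding $2$ to $x_v$ shows that $\mu_2$ has even degree at each vertex $v$. So $s_{\mu_2}$
has constant parity on $\Lambda$, and one of $\mu_1,\mu_2$ is odd. If $\mu_2$ is odd, then $s_{\mu_2}\ge1$ on $P$, because the light constraints form a totally
unimodular system in $x/2$.
\end{proof}

Thus the bounds on light edges play no role in the cuts. We use two consequences. First, a point of $P'$ stays in the closure when we discard vertices and
heavy edges, or change the light edges and their bounds, provided that the point satisfies the new bounds and every new class lies in an old class. Second,
tightening the light bounds gives the following.

\begin{lemma}\label{lem:slice}
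If $\Gamma$ has the EJ property, every point of $P'$ is the mean of a random point of $P\cap\Lambda$ at which the form of each light edge takes at most two
consecutive values.\qed
\end{lemma}

\begin{lemma}\label{lem:basic}
A weighted graph has the EJ property if
\begin{enumerate}[label=(\alph*),nosep]
\item it has at most one nontrivial class, or
\item it has a plane drawing with all light edges on the outer face.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the light edges have a common end, this is the theorem of Del Pia and Zambelli~\cite{DZ}, in the form of~\cite[Lemma~5.5]{DP}. In general, replace the
light edges by heavy edges with even bounds, and add a light star on the class, with redundant bounds. The polytope and the lattice do not change.

(b) Take the forms as variables. They are subject to one equation for each bounded face. The variable of a heavy edge occurs in at most two equations, with
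coefficients $\pm1$, and that of a light edge in at most one, with coefficient $\pm2$. So~\cite{EJ} applies.
\end{proof}

\paragraph{Minors.} A \emph{minor} of a weighted graph is obtained by the following operations.
\begin{enumerate}[label=(M\arabic*),nosep]
\item Contract an edge that is not a loop.
\item Make light a heavy edge whose ends lie in one class.
\item Delete an edge, if the graph stays connected and the classes do not change.
\end{enumerate}
They produce minors of the encoded matrices. For (M2) and (M3), choose a basis that avoids the edge, and halve or delete its row. For (M1), first apply (M2)
to the edge if possible, then choose a basis that contains it and delete its column.

\begin{lemma}\label{lem:model}
Let $J$ and $\Gamma$ be weighted graphs, and let $V_p$, for $p\in V(J)$, be disjoint connected vertex sets of $\Gamma$. Assume that each edge $pq$ of $J$ is
represented by its own edge of $\Gamma$, of the same weight, between $V_p$ and $V_q$. Assume also that a class of $\Gamma$ meets both $V_p$ and $V_q$ only if $p$
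and $q$ lie in one class of $J$. Then $J$ is a minor of $\Gamma$.
\end{lemma}

\begin{proof}
Grow the sets along light edges until they cover all classes that they meet. Add each remaining class as a whole to an adjacent set. Then contract the sets and
delete the surplus edges.
\end{proof}

\paragraph{The three graphs.} A \emph{probe} is a path formed by one light and one heavy edge, whose middle vertex has degree $2$. Exchanging its two edges does not
change the encoded matrices~\cite[Lemma~5.4]{DP}. Let $G_3$ be $K_4$ with a light perfect matching. For the other two graphs, start from a heavy $K_{2,3}$ with
parts $\{a,b\}$ and $\{v_1,v_2,v_3\}$.
\begin{itemize}[nosep]
\item For $G_6$, add vertices $c,d$, light edges $v_1c$ and $v_2d$, and a heavy triangle $v_3cd$.
\item For $G_7$, join each two of $v_1,v_2,v_3$ by a probe, with its edges in either order.
\end{itemize}
We call these graphs \emph{forbidden}. By~\cite[Figures~1 and~2]{DP}, $G_3$ encodes $A_3$ and $G_6$ encodes $A_6$. If $t_1,\dots,t_7$ are the variables of $A_7$,
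give $a,b,v_1,v_2,v_3$ the values $-t_1$, $-t_2$, $t_3+2t_5$, $t_4+2t_6$, $0$. Give the middle vertices of the probes $v_1v_3$, $v_2v_3$, $v_1v_2$ the values
$t_3$, $t_4$, $t_3+2t_5+2t_7$. This shows that $G_7$ encodes $A_7$.

\begin{proposition}\label{prop:easy}
None of $A_3$, $A_6$ and $A_7$ has the EJ property.
\end{proposition}

\begin{proof}
For $A_3$ and $A_6$ see~\cite{DMZ,DP}. The claim for $A_7$ is stated in~\cite{DP} without proof, and we verify it by the method used there for $A_6$. With indices
modulo $3$, let the probes consist of light edges $v_im_i$ and heavy edges $m_iv_{i+1}$, and put $r_i:=x_{m_i}-x_{v_{i+1}}-1$. Require the nine quantities
$x_a-x_{v_i}$, $x_{v_i}-x_b$ and $r_i$ to lie in $[0,2]$, and give the light edges redundant bounds. Let $z$ be the point at which all nine equal $\frac13$. The upper
sides have slack $\frac53$. Contracting the light edges gives a simple graph, so an odd multiset of lower sides has at least three elements. Hence $z\in P'$.

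At a point of $P\cap\Lambda$, the sum $r_1+r_2+r_3$ is odd. If $x_a=x_b$, then all $x_{v_i}$ are equal and every $r_i$ is odd. So
$2(x_a-x_b)+r_1+r_2+r_3\ge3$ on $P_I$, while the value at $z$ is $\frac73$.
\end{proof}

\section{Small separations}\label{sec:sep}

From here until Section~\ref{sec:proof}, we assume that some weighted graph has no forbidden minor and lacks the EJ property. We choose such a graph $\Gamma$
with the fewest vertices of degree at least $3$, then with the fewest edges, and then with the fewest heavy edges. Each of (M1)--(M3) decreases this triple
lexicographically, so every minor of $\Gamma$ other than $\Gamma$ has the EJ property. We fix an instance $P$ and a vertex $z$ of $P'$ with $z\notin P_I$. The first
reductions are of the kind used in~\cite{DMZ,GS}.

\begin{lemma}\label{lem:first}
The graph $\Gamma$ is simple and $2$-connected. Every class induces a tree of light edges, and the heavy edges form a connected spanning subgraph.
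\end{lemma}

\begin{proof}
Loops can be deleted and parallel heavy edges can be merged without changing $P$. Suppose that a heavy edge has both ends in one class. Round its bounds inwards to
even numbers and make it light. The new instance has the same lattice points, and its closure contains $z$ by Lemma~\ref{lem:closure}. This contradicts minimality.

No bound of a light edge $e$ is tight at $z$. Otherwise $z$ lies in the closure of the corresponding face, which is a lattice translate of an instance on $\Gamma/e$.
If $e$ lies on a light cycle, $z$ therefore remains a vertex of the closure after $e$ is deleted, which again contradicts minimality. If the heavy edges do not connect
$V$, we can add a small constant of either sign to $z$ on one of their components and stay in $P'$, although $z$ is a vertex. Finally, at a cut vertex the polytope and
the lattice are products of those of two smaller minors.
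\end{proof}

\paragraph{Links.} A \emph{$uv$-link} is a multiset $\mu$ of sides such that $s_\mu(x)+x_u-x_v$ has constant parity on $\Lambda$. Equivalently, the edges of $\mu$
together with an edge $uv$ have even degree at every vertex once the classes are contracted. The \emph{event} $E_\mu$ is the set of integral $x$ for which
$x_u-x_v+s_\mu(0)$ is odd. On $\Lambda$, it says that $s_\mu(x)$ is odd. A random integral point \emph{respects} $\mu$ if $\Pr[E_\mu]\le s_\mu(z)$.

\begin{lemma}\label{lem:probe}
Let $u\ne v$ be vertices. Add a probe formed by a light edge $um$ with redundant bounds and a heavy edge with bounds $0\le x_m-x_v\le1$. There is $q\in[0,1]$ such that
$z$, extended by $z_m:=z_v+q$, lies in the closure of the new instance, and every random integral point with $\Pr[x_u-x_v\text{ odd}]=q$ respects all $uv$-links of $\Gamma$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\nu$ range over the $uv$-links with $s_\mu(0)$ even and $s_\nu(0)$ odd. Then $\mu+\nu$ is odd, so $1-s_\nu(z)\le s_\mu(z)$. Hence some $q\in[0,1]$
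satisfies $1-s_\nu(z)\le q\le s_\mu(z)$ for all $\mu,\nu$. These inequalities give the second claim. They are also the cuts that use exactly one new side. The two new
sides together have slack $1$.
\end{proof}

The proof only uses that $z$ lies in the closure, so the lemma can be applied repeatedly.

A \emph{separation at $S$} is a pair of edge-disjoint subgraphs $\Gamma_1,\Gamma_2$ with union $\Gamma$ whose common vertices form the set $S$. It is a \emph{$2$-separation} if
$|S|=2$ and both parts have at least two edges. Both parts of a $2$-separation are connected. Suppose that, for $i=1,2$, the restriction of $z$ to $\Gamma_i$ is the mean of a random feasible
lattice point of $\Gamma_i$, and that these two random points have the same distribution on $S$. Then they can be coupled so that they agree on $S$, and $z\in P_I$. We refer to this
contradiction as \emph{gluing}.

\begin{lemma}\label{lem:oneclass}
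Let $S$ be contained in one class. There is no $2$-separation at $S$. If $|S|=3$, there is no separation at $S$ in which each $\Gamma_i-S$ has a component adjacent to all of $S$.
\end{lemma}

\begin{proof}
Suppose that there is such a separation. For $u\in S$, let $\Gamma_i^u$ be $\Gamma_i$ together with light edges, with redundant bounds, from $u$ to the other vertices of $S$. This is a
smaller minor of $\Gamma$: contract the other part onto $S$ so that these edges remain, make them light, and delete the surplus edges. Its lattice does not depend on $u$. So the restriction of $z$ is
the mean of a random feasible point of this lattice. Choose it to minimize the expectation of $\sum t_{vw}^2$, where $t_{vw}:=\frac12(x_v-x_w)$ and the sum is over the pairs in $S$.

Suppose that some $t_{vw}$ differs by at least $2$ between two outcomes $x$ and $x'$. If $|S|=3$, one of the three differences is even, and we let $u$ belong to the corresponding pair. Apply
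Lemma~\ref{lem:slice} to $\frac12(x+x')$ in $\Gamma_i^u$. At the resulting random point every $t_{vw}$ takes at most two consecutive values. For $|S|=3$ this is because one of the two added forms has an
integral mean, so it is constant. Substituting this random point for equal masses of $x$ and $x'$ decreases the expectation, a contradiction.

Hence every $t_{vw}$ takes at most two consecutive values. The outcomes on $S$ are then vertices of one unit interval, or of one triangle of the triangular lattice. Their distribution is determined by its mean, and we can
glue.
\end{proof}

\begin{lemma}\label{lem:twolight}
If both parts of a $2$-separation contain a light edge, then one part is a path with two edges.
\end{lemma}

\begin{proof}
Suppose not, so that both parts have at least three edges. By Lemma~\ref{lem:oneclass}, the common vertices $u,v$ lie in different classes. Since $\Gamma$ is $2$-connected, $\Gamma_2$ has a $u$--$v$ path through a light edge. One with
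the fewest heavy edges meets every class in a subpath or not at all, and it has a heavy edge. By Lemma~\ref{lem:model}, $\Gamma_1$ together with a probe between $u$ and $v$ is a smaller minor of $\Gamma$. So it has the EJ property,
and the same holds for $\Gamma_2$.

Let $\xi:=x_u-x_v$, and take $q$ from Lemma~\ref{lem:probe}. On each $\Gamma_i$, the point $z$ is the mean of a random feasible lattice point with $\Pr[\xi\text{ odd}]=q$. Choose it to minimize the expectation of $\xi^2$.
Suppose that $\xi$ differs by at least $3$ between two outcomes $x$ and $x'$. For $\sigma\in\{1,-1\}$, write $\xi=2y+t$ with $y$ integral and $t\in\{0,\sigma\}$. This extends $x$ and $x'$ to a probe with forms $y$ and $t$, where $t$ is
bounded by $0$ and $\sigma$. Apply Lemma~\ref{lem:slice} to the midpoint of the extensions. If the difference in $\xi$ is even, then $t$ becomes constant and $y$ takes at most two consecutive values. If it is odd, we choose $\sigma$ so that the
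difference in $y$ is even, and then $y$ becomes constant. In both cases we keep the mean and the probability that $\xi$ is odd, and decrease the variance of $\xi$, a contradiction.

So $\xi$ takes at most three consecutive values. The triangles spanned by three consecutive points $(k,k\bmod2)$ triangulate the strip $\R\times[0,1]$. Hence the distribution of $\xi$ is determined by $z_u-z_v$ and $q$, and we can glue.
\end{proof}

\section{Pieces without light edges}\label{sec:pieces}

A \emph{piece} is a connected subgraph $K$ of $\Gamma$ with only heavy edges, together with a set $S$ of two or three \emph{terminals} $v_i$, such that $K$ contains all edges at the vertices of $K-S$. The \emph{frame} is $\Gamma$ without the
edges of $K$ and the vertices of $K-S$. Let $\Gamma^K$ be obtained from the frame by joining each two terminals by a new path with two heavy edges and, if $|S|=3$, adding a new vertex with a heavy edge to each terminal. In this section we compare
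$\Gamma$ with $\Gamma^K$.

Let $\D$ be the compact convex set of distributions with mean $z$ on the integral points that satisfy the bounds of all heavy edges. These points need not lie in $\Lambda$.

\begin{lemma}\label{lem:anchor}
For every vertex $w$, some $D_w\in\D$ respects all $wv$-links for all $v\ne w$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:probe} to add a probe from $w$ to every other vertex, with the light edge at $w$. Discard the original light edges. The graph stays connected by Lemma~\ref{lem:first}, and it has the EJ property by Lemma~\ref{lem:basic}(a). So the extension of $z$
is the mean of a random feasible lattice point. At this point each $x_w-x_v$ is odd with the probability prescribed by its probe.
\end{proof}

The exchange inequalities in the next proof are standard in discrete convex analysis~\cite{Mur}.

\begin{lemma}\label{lem:replace}
Let $K$ be a piece. If some member of $\D$ respects all links of the frame between terminals, then $\Gamma^K$ does not have the EJ property.
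\end{lemma}

\begin{proof}
We first narrow the distribution. Among the random feasible integral points of $K$ that have mean $z$ and respect these links, choose one that minimizes the expectation of $\sum_{i<j}(x_{v_i}-x_{v_j})^2$. Let $x,x'$ be outcomes, let $\delta:=x'-x$, and suppose that two
terminal values of $\delta$ differ by at least $3$. Then there is an integer $t$ such that every terminal has $\delta_v\le t$ or $\delta_v\ge t+2$, and both cases occur. Put $\eta_v:=\min\{\max\{\delta_v-t,0\},2\}$. Every difference $\eta_u-\eta_v$ lies between $0$ and
$\delta_u-\delta_v$, so $x+\eta$ and $x'-\eta$ are feasible. They have the same parities on $S$ as $x$ and $x'$, and a smaller total sum of squares, a contradiction. So each $x_{v_i}-x_{v_j}$ has a least value $l_{ij}$ and a greatest value $u_{ij}\le l_{ij}+2$. Let
\[
\Pi:=\{y\in\R^S:\ l_{ij}\le y_i-y_j\le u_{ij}\text{ for }i<j\},
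\]
again modulo constants. Eliminating variables from difference constraints gives difference constraints, so every integral $y\in\Pi$ extends to a feasible integral point of $K$.

Choose a linear function $\varphi$ with $\varphi(z)<\varphi(x)$ for all $x\in P\cap\Lambda$. Write it as $\varphi_0+\varphi_K$, where $\varphi_0$ depends on the frame and $\varphi_K$ on $K$. For integral $y\in\Pi$, let $h(y)$ be the minimum of $\varphi_K$ over the feasible
integral extensions of $y$ to $K$. Rounding the midpoint of two feasible points down, or up, preserves feasibility. Hence
\begin{equation}\label{eq:mid}
h(y)+h(y')\ge h\bigl(\lfloor\tfrac12(y+y')\rfloor\bigr)+h\bigl(\lceil\tfrac12(y+y')\rceil\bigr).
\end{equation}

Next, we show that
\begin{equation}\label{eq:h}
h(y)=\sum_{i<j}g_{ij}(y_i-y_j)+\beta\Bigl(\max_i\sigma(y_i-p_i)-\sigma(y_1-p_1)\Bigr)
\end{equation}
for some convex functions $g_{ij}$, some $\beta\ge0$, a sign $\sigma$ and an integral point $p$. If $\Pi$ has dimension at most $1$, this follows from~\eqref{eq:mid} with $\beta=0$. Otherwise the lines $y_i-y_j=k$, for integral $k$, cut $\Pi$ into unit triangles. Interpolate $h$ linearly on them.
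By~\eqref{eq:mid}, the slope increases by some $\rho\ge0$ across each interior unit edge. If $\Pi$ has no interior integral point, every line contains at most one such edge, and subtracting the functions $\rho\max\{0,y_i-y_j-k\}$ leaves an affine function.

If $\Pi$ has an interior integral point $p$, it is the hexagon formed by the six triangles at $p$. Let $\rho_1,\dots,\rho_6$ be the increases in cyclic order. The jumps of the gradient around $p$ sum to zero, which gives $\rho_1-\rho_4=\rho_3-\rho_6=\rho_5-\rho_2$. Let $\beta$ be the absolute value of this
number. The slope of the maximum in~\eqref{eq:h} increases by $1$ across three alternate edges at $p$, and $\sigma$ selects which three. After subtracting the last term of~\eqref{eq:h}, opposite edges have equal nonnegative increases, and we conclude as before.

We now define an instance on $\Gamma^K$, and a linear cost. On the frame we keep the bounds and use $\varphi_0$. On the path $v_imv_j$, put $k:=\min\{l_{ij}+1,u_{ij}\}$, require $l_{ij}\le x_{v_i}-x_m\le k$ and $0\le x_m-x_{v_j}\le u_{ij}-k$, and let the costs of these two forms be the successive slopes of $g_{ij}$.
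For the new vertex $w$ of degree $3$, if there is one, require $\sigma x_w\ge\sigma(x_{v_i}-p_i)$ for all $i$, take the opposite bounds large, and use the cost $\beta\sigma(x_w-x_{v_1})$. We add a constant to the cost so that, by~\eqref{eq:h}, the cheapest feasible integral extension of $y$ to the new vertices costs $h(y)$. No extension exists if $y\notin\Pi$.
Hence every feasible lattice point of the new instance costs more than $\varphi(z)$.

Let $z'$ agree with $z$ on the frame, and let it be the mean of a cheapest extension of our random $y$ on the new vertices. Its cost is at most $\varphi(z)$. It remains to show that $z'$ lies in the closure. Let $\mu+\nu$ be odd, with $\mu$ in the frame and $\nu$ on the new edges. Every new vertex has even degree in $\nu$.
If all terminals have even degree too, then $s_\nu$ has constant parity on the integral points. In this case either $\mu$ is odd, or $s_\nu\ge1$ at every outcome. Otherwise $\mu$ is a link between the two terminals of odd degree, and $s_\nu$ is odd at all outcomes outside $E_\mu$. So
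$s_\nu(z')\ge1-\Pr[E_\mu]\ge1-s_\mu(z)$.
\end{proof}

\begin{proposition}\label{prop:two}
In every $2$-separation of $\Gamma$, one part is a path with two edges.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:twolight}, we may assume that one part is a piece $K$. By Lemmas~\ref{lem:anchor} and~\ref{lem:replace}, $\Gamma^K$ lacks the EJ property. It is a minor of $\Gamma$, so it equals $\Gamma$.
\end{proof}

A \emph{tripod} on $v_1,v_2,v_3$ consists of disjoint connected vertex sets $A,B,T_1,T_2,T_3$ with $v_i\in T_i$, such that both $A$ and $B$ are adjacent to every $T_i$.

\begin{proposition}\label{prop:tripod}
Let $K$ be a piece with three terminals, each of degree at least $3$ in $\Gamma$. Then $K$ contains no tripod on its terminals.
\end{proposition}

\begin{proof}
Suppose that it does. We first show that $\Gamma^K$ has the EJ property. Each of $A$ and $B$ contains a vertex of degree at least $3$, so $\Gamma^K$ has fewer such vertices than $\Gamma$. It thus suffices to exclude a forbidden minor $J$ of $\Gamma^K$. As (M2) and (M3) do not change the classes, we may do all contractions first, which gives a
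connected set of vertices for each vertex of $J$. If each set that contains a new vertex also contains a terminal, then $J$ is a minor of the frame together with a heavy triangle on $S$. Otherwise a single new vertex becomes a vertex of $J$ with a trivial class and degree at most $3$. It must be $a$ or $b$, whose neighbors are pairwise nonadjacent. So the three new paths are not needed,
and $J$ is a minor of the frame together with the new vertex of degree $3$. By the tripod, both of these graphs are minors of $\Gamma$, a contradiction.

By Lemma~\ref{lem:replace}, no member of $\D$ respects all links of the frame between terminals. Call such a link a \emph{path link} if its edges form a path when the classes are contracted. Each of our links is the sum of a path link and a multiset whose slack has constant parity on $\Lambda$. If this multiset is odd, the link has slack at least $1$ at $z$ and is always respected. Otherwise the link
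has the same event as the path link. So no member of $\D$ respects all path links.

The \emph{lift} of a path link between $v_i$ and $v_j$ is the $v_i$--$v_j$ path of $\Gamma$ obtained by inserting light paths inside the classes. We make two observations.
\begin{enumerate}[label=(\roman*),nosep]
\item If the lift of $\mu$ has no light edge, every member of $\D$ respects $\mu$. Indeed, $s_\mu$ is then nonnegative at all outcomes, and odd on $E_\mu$.
\item If $\mu$ meets the class of $w$, then $D_w$ respects $\mu$. Indeed, $\mu$ splits there into a $v_iw$-link $\mu'$ and a $wv_j$-link $\mu''$, and $E_\mu\subseteq E_{\mu'}\cup E_{\mu''}$.
\end{enumerate}

Map $\D$ to $\R^3$ by the three probabilities $\Pr[x_{v_i}-x_{v_j}\text{ odd}]$. Each path link bounds one coordinate. Together they define a box, which is nonempty by (ii) and disjoint from the image of $\D$. A separating hyperplane shows that one bound for each coordinate already excludes the image. Any two links can be respected together, by (ii). So there is a \emph{bad triple}:
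path links $L_1,L_2,L_3$, where $L_k$ joins the terminals other than $v_k$, such that no member of $\D$ respects all three. By (i) and (ii), in every bad triple each link has slack less than $1$ at $z$, each lift contains a light edge, and no class meets all three links.

Next, we uncross. Order the multisets of sides by their slack at $z$, and break ties by giving the sides distinct powers of $2$ as weights. Choose a bad triple with $L_1+L_2+L_3$ least. Let a class meet both $L_1$ and $L_2$, and let $\alpha_1,\alpha_2$ be their subpaths from the class of $v_3$ to this class. We claim that $\alpha_1=\alpha_2$.

Suppose that $\alpha_1+\alpha_2$ is odd. Then $\gamma:=L_1+L_2-\alpha_1-\alpha_2$ is a $v_1v_2$-link, and $E_{L_1}\cap E_{L_2}\subseteq E_\gamma$. A distribution that respects $\gamma$ satisfies
\[
\Pr[E_{L_1}]+\Pr[E_{L_2}]\le1+s_\gamma(z)\le s_{\alpha_1+\alpha_2}(z)+s_\gamma(z)=s_{L_1}(z)+s_{L_2}(z),
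\]
so it respects $L_1$ or $L_2$. All distributions on the segment from $D_{v_1}$ to $D_{v_2}$ respect $\gamma$ and $L_3$. The first end respects $L_2$ and the second respects $L_1$. Since the segment is connected, some point of it respects both, and the triple is not bad.

So $\alpha_1+\alpha_2$ has even slack on $\Lambda$. If $\alpha_1\ne\alpha_2$, replace the larger one by the smaller one in its link, and shorten the result to a path link. The removed part is not odd, as its slack is less than $1$. So the event does not change and the slack does not increase. We get a smaller bad triple, and this proves the claim.

By symmetry, each two of the links share an initial segment at their common terminal and are disjoint afterwards. As no class meets all three, the union of the lifts is a cycle with three disjoint \emph{legs}, possibly of length $0$, that end at $v_1,v_2,v_3$. The legs divide the cycle into three \emph{arcs}, each of which contains a heavy edge. Every class that meets this graph meets it in a light subtree. We
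now apply Lemma~\ref{lem:model} to this graph and the tripod.
\begin{itemize}[nosep]
\item If two legs contain light edges, keep one light edge in each of these two legs and one heavy edge in each arc. Contracting the other edges of the legs and arcs gives $G_6$.
\item If no leg contains a light edge, then every arc contains one. Contracting each arc to a probe gives $G_7$.
\item If only the leg at $v_1$, say, contains a light edge, then so does the arc of $L_1$. Keep these two light edges and one heavy edge in each other arc. Merging $A$ with $T_1$ gives $G_3$.
\end{itemize}
Each case contradicts the choice of $\Gamma$.
\end{proof}

\section{Coherent edges}\label{sec:coherent}

The rest of the proof concerns graphs only. By Lemma~\ref{lem:basic}(b), $\Gamma$ is not a cycle. Let $G$ be obtained by suppressing its vertices of degree $2$. By Proposition~\ref{prop:two} and Lemma~\ref{lem:oneclass}, each edge of $G$ is an edge of $\Gamma$, or a path with two edges whose ends lie in different classes. An edge of $G$ is \emph{mixed} if it comes from a probe, and
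\emph{marked} if it is light or mixed. The \emph{classes} of $G$ are defined by its light edges.

\begin{lemma}\label{lem:G}
The graph $G$ is simple and $3$-connected, and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Every class induces a tree, and no three vertices of one class separate $G$.
\item Deleting all marked edges leaves $G$ connected.
\item For every class $U$, some marked edge has no end in $U$.
\item There are no disjoint, connected, pairwise adjacent sets $V_1,\dots,V_4$ such that a marked edge joins $V_1$ to $V_2$, a marked edge joins $V_3$ to $V_4$, and no class meets both $V_1\cup V_2$ and $V_3\cup V_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (c) fails, we move the light edge of each probe to its end in $U$, and Lemma~\ref{lem:basic}(a) applies. So (c) holds, and $G$ has at least three vertices. Parallel edges or a $2$-vertex cut of $G$ would now contradict Proposition~\ref{prop:two}. Parts (a) and (b) follow from Lemmas~\ref{lem:first} and~\ref{lem:oneclass}. For (d), contract one edge in each suppressed path, so that the two given marked edges
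are light and all other suppressed paths become heavy edges. Lemma~\ref{lem:model} then gives the minor $G_3$.
\end{proof}

Two edges of a graph are \emph{coherent} if all cycles through both traverse them in the same relative direction. Edges with a common end are coherent. This is the graphic case of Seymour's notion of adjacency in binary matroids~\cite{Sey}.

Let $\Omega$ be a cyclically ordered set of vertices. A \emph{cross} is a pair of disjoint paths with their ends, and no other vertices, in $\Omega$, whose ends alternate in the cyclic order.

\begin{lemma}\label{lem:cross}
Let $Y$ be a set of edges of a cycle $C$ in a graph, and let $\Omega$ be the set of their ends, ordered by $C$, with $|\Omega|\ge3$. The following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item There is no cross.
\item The edges of $Y$ are pairwise coherent.
\item No subdivision of $K_4$ has two edges of $Y$ on the paths that replace two disjoint edges of $K_4$.
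\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a), and place $\Omega$ on a circle. Take a cycle through two edges of $Y$, and replace its subpaths between consecutive vertices of $\Omega$ by straight segments. No two segments cross, so we get a convex polygon. Hence the cycle traverses the two edges as $C$ does, and (b) holds. Clearly (b) implies (c).

Now let $Q_1,Q_2$ be a cross. Choose it, and a cycle $C$ through $Y$ with the given order on $\Omega$, so that $C\cup Q_1\cup Q_2$ has the fewest edges. A \emph{chord} is a subpath of $Q_1$ or $Q_2$ that shares exactly its two ends with $C$. If a chord had both ends in one component of $C-Y$, we could reroute $C$ along it. The abandoned segment has an edge outside $Q_1\cup Q_2$, so this contradicts the choice.
Hence both segments of $C$ between the ends of a chord contain an edge of $Y$. Some two chords have alternating ends, since otherwise $C\cup Q_1\cup Q_2$ could be drawn in a disc bounded by $C$. They divide $C$ into four segments, and among any two consecutive ones there is one with an edge of $Y$. So two opposite segments both have such an edge, and (c) fails.
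\end{proof}

Lemma~\ref{lem:G}(d) does not exclude all subdivisions as in (c), because a class may meet both of the relevant paths. The next proposition overcomes this.

\begin{proposition}\label{prop:key}
Let $U$ be a class of $G$, and let $g$ be a marked edge with no end in $U$. Let $X_U$ consist of the light edges in $U$ and the mixed edges that join $U$ to a trivial class other than $U$. Then the edges of $X_U\cup\{g\}$ are pairwise coherent.
\end{proposition}

\begin{proof}
We may assume that $X_U\ne\emptyset$. Let $G^+$ be obtained by subdividing each mixed edge of $X_U$ with a \emph{new} vertex. The set $U$ and the new vertices induce a tree $T$ in $G^+$. No set of at most two vertices of $G^+$ separates two vertices of $G$.

A \emph{model} consists of disjoint, connected, pairwise adjacent sets $V_1,\dots,V_4$ of $G^+$ such that $T$ lies in $V_1\cup V_2$ and meets both sets, a marked edge joins $V_3$ to $V_4$, and no class meets both $V_1\cup V_2$ and $V_3\cup V_4$. There is no model. Indeed, every new vertex would have a neighbor in its own set, and contracting it into this neighbor would contradict Lemma~\ref{lem:G}(d).

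Let $g=cd$, let $K$ be the component of $G^+-V(T)$ that contains $g$, and let $R:=G^+-V(K)$. The graph $R$ is connected, and every class lies in $K$ or in $R$. Let $B$ be the block of $K$ that contains $g$. Number its vertices $y_1=c,\dots,y_t=d$ so that each $y_i$ with $1<i<t$ has an earlier and a later neighbor~\cite{LEC}. Let $K_i$ be the component of $K-E(B)$ that contains $y_i$, and let $N_i$ be the set of its neighbors in $T$.
Symbols such as $K_{<i}$ and $N_{>i}$ denote unions. The sets $K_{\le i}$, $K_{\ge i}$ and $K-K_i$ are connected. Call $i$ \emph{inner} if $N_{<i}$ and $N_{>i}$ are nonempty and no light edge of $B$ is incident with $y_i$.

\medskip\noindent\emph{Claim 1. If $K$ is partitioned into two connected sets joined by a marked edge, then $R$ has no two disjoint paths from the neighbors of the first set to the neighbors of the second.}

Otherwise, extend the two paths to a partition of $R$ into connected sets $V_1,V_2$. With the two parts of $K$ they form a model. The claim applies in particular to $K_{\le i}$ and $K_{>i}$, which are joined by $g$.

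\medskip\noindent\emph{Claim 2. If $i$ is inner, then in the subgraph induced by $R\cup K_i$ every path from $N_{<i}$ to $N_{>i}$ meets every path from $y_i$ to $T$.}

Otherwise, extend the two paths to a partition of $R\cup K_i$ into connected sets $V_1,V_2$. With $K_{<i}$ and $K_{>i}$ they form a model.

\medskip\noindent\emph{Claim 3. If $i$ is not inner, then $K_i=\{y_i\}$ and $|N_i|\le1$.}

The set $N:=N_{<i}\cup N_{>i}$ is nonempty, since $y_i$ is not a cut vertex. Apply Claim~1 to $K_i$ and $K-K_i$ if $y_i$ is incident with a light edge of $B$. Otherwise apply it to $K_{\le i}$ and $K_{>i}$ if $N_{<i}=\emptyset$, and to $K_{<i}$ and $K_{\ge i}$ if $N_{>i}=\emptyset$. By Menger's theorem, one vertex $r$ meets all paths of $R$ from $N_i$ to $N$. So $\{r,y_i\}$ separates $B-y_i$ from $K_i-y_i$ and from the components of $R-r$ that meet $N_i$.
These sets therefore contain no vertex of $G$. Thus $K_i=\{y_i\}$, and every vertex of $N_i$ other than $r$ subdivides an edge $ry_i$ of $G$. As $G$ is simple, $|N_i|\le1$.

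\medskip\noindent\emph{Claim 4. $R=T$.}

Otherwise $G^+-V(T)$ has a second component, and $R$ has a $2$-connected block $W$ with at least two vertices in $T$ and at least one outside $T$. For $v\in W$, let $R_v$ be the component of $R-E(W)$ that contains $v$. Call $v$ \emph{active} if $R_v$ contains a neighbor of $K$. An active vertex lies in $T$, as $T$ is connected. It is not new, since a new vertex of $W$ has both its edges in $W$. The active vertices thus lie in $U$ and separate $W-V(T)$ from $K$. By
Lemma~\ref{lem:G}, there are at least four of them.

Let $I_i$ and $I_i'$ be the sets of active $v$ for which $R_v$ meets $N_{\le i}$ and $N_{>i}$, respectively. Since $W$ is $2$-connected, Claim~1 gives $|I_i|\le1$ or $|I_i'|\le1$. Let $i$ be least with $|I_i|\ge2$. Then at least two active vertices $v$ lie outside $I_{i-1}\cup I_i'$, and for these $R_v$ meets $N_i$. So $i$ is inner by Claim~3. For such a $v$, the graph $R-R_v$ is connected and contains $N_{<i}$ and $N_{>i}$. This contradicts Claim~2.

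\medskip
At least two of the sets $N_i$ are nonempty. Let $\alpha$ and $\omega$ be the first and the last such index. By Claim~3, $N_\alpha=\{p\}$ and $N_\omega=\{q\}$ for some vertices $p,q$.

\medskip\noindent\emph{Claim 5. $T$ is a path from $p$ to $q$.}

Let $T_0$ be the $p$--$q$ path of $T$, and suppose that a leaf $u$ of $T$ is not on $T_0$. If $u\in N_i$, then $\alpha<i<\omega$, and $i$ is not inner by Claim~2. So $y_i$ has a nontrivial class, and $K_i=\{y_i\}$. Hence $u$ is not new. It therefore has degree at least $3$, and it has neighbors $y_i,y_j$ with $\alpha<i<j<\omega$. Then $T_0$ and the single vertex $u$ are disjoint paths from $N_{\le i}$ to $N_{>i}$, contrary to Claim~1.

\medskip
Write $T=u_1\cdots u_k$ with $u_1=p$. A path from $c$ to $u_1$ through $K_{\le\alpha}$ and a path from $u_k$ to $d$ through $K_{\ge\omega}$ complete $T$ and $g$ to a cycle $C$.

\medskip\noindent\emph{Claim 6. If $i<j$, there are no disjoint paths from $c$ to $u_j$ and from $d$ to $u_i$ with all other vertices in $K$.}

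Otherwise, contract $u_1\cdots u_i$ and $u_{i+1}\cdots u_k$ to two vertices, joined by an edge $f$. In the contracted graph, $f$ and $g$ are not coherent. By Lemma~\ref{lem:cross}, there are a path $Z$ through $f$ and connected sets $V_3\ni c$ and $V_4\ni d$, all three disjoint, such that both ends of $Z$ are adjacent to both sets. Choose $Z$ shortest, and enlarge the sets until $V_3\cup V_4$ is a component of the graph without $Z$. No internal vertex $w$ of $Z$ has a neighbor in $V_3$, say, since we could then move the part of $Z$ beyond $w$, away
from $f$, into $V_4$. So the ends of $Z$ separate its internal vertices from $c$.

If $Z=f$, we have a model. The ends of $Z$ do not both lie in $K$, as they would separate $U$ from $c$. So exactly one end $y$ lies in $K$, and one end of $f$ is an internal vertex of $Z$. By symmetry, let it be the image of $u_k$. This vertex is adjacent to $y_\omega$, and $B-y$ is connected, so $y=y_\omega$. As $K-y_\omega$ is connected, $u_k$ has no other neighbor in $K$. So $u_k$ is new, and $y_\omega$ has a trivial class. Now $\{u_1,\dots,u_i\}$, $\{u_{i+1},\dots,u_k,y_\omega\}$, $V_3$ and $V_4$ form a model, a contradiction.

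\medskip
Finally, by Lemma~\ref{lem:cross} it suffices to exclude a cross for the cyclic order $c,u_1,\dots,u_k,d$. By Claim~6, $c$ and $d$ are not both ends of a cross. If exactly one of them is an end, the cross consists of a path $Q$ from $u_h$ to $u_l$ and a path $Q'$ from $\{c,d\}$ to $u_j$, with $h<j<l$. If neither is an end, we get such a pair as well: follow a path of $K$ from $\{c,d\}$ until it meets one path of the cross, and continue along that path to the end that lies between the ends of the other. The interior $Q^\circ$ of $Q$ is a nonempty subset of $K-\{c,d\}$.

In the subgraph induced by $K$ and $u_j$, contract $Q^\circ$ to one vertex. Two disjoint paths from $\{c,d\}$ to this vertex and to $u_j$ could be extended along $Q$, to $u_h$ or to $u_l$, so as to contradict Claim~6. So a single vertex $w$ meets all paths from $\{c,d\}$ to these two targets. It lies on $Q'$, and $w\ne u_j$ because $K$ is connected. Since $B-w$ is connected, there is an $i$ with $Q^\circ\subseteq K_i-y_i$ and $w\in K_i$. The path $Q'$ passes through $y_i$. It then stays in $K_i$ until it reaches $u_j$, since otherwise $u_j$ could be reached through $K-K_i$, avoiding $w$.
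By Claim~3, $i$ is inner. The path formed by $u_1\cdots u_h$, $Q$ and $u_l\cdots u_k$ joins $N_{<i}$ to $N_{>i}$ and avoids $Q'$. This contradicts Claim~2.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section we draw $G$ in the plane. We use three known results.
\begin{enumerate}[label=(F\arabic*)]
\item (Lov\'asz~\cite{Lov}.) Three pairwise disjoint edges of a $3$-connected graph lie on a cycle, unless their deletion disconnects the graph.
\item (The two paths theorem, Robertson and Seymour~\cite{RS}, as stated in~\cite[Theorem~3.1]{KNTW}.) Let $\Omega$ be a cyclically ordered vertex set of a graph $H$ with no cross. Assume that, whenever $V(H)=W_1\cup W_2$ with $\Omega\subseteq W_1$, $|W_1\cap W_2|\le3$ and no edge between $W_1\setminus W_2$ and $W_2\setminus W_1$, the graph $H[W_2]$ can be drawn in a disc with $W_1\cap W_2$ on the boundary. Then $H$ can be drawn in a disc with $\Omega$ on the boundary.
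\item (Robertson, Seymour and Thomas~\cite[(3.5)]{RST}.) Let $S$ be a set of three vertices of a graph in which no set of at most two vertices separates a further vertex from $S$. Then the graph contains a tripod on $S$, or it can be drawn in a disc with $S$ on the boundary.
\end{enumerate}

Let $Y$ be the set of all marked edges of $G$, except the mixed edges that join two nontrivial classes.

\begin{lemma}\label{lem:cycle}
The edges of $Y$ are pairwise coherent, they have no common end, and they lie on one cycle.
\end{lemma}

\begin{proof}
Let $e,f\in Y$, and choose a class $U$ with $e\in X_U$. If $f$ has no end in $U$, apply Proposition~\ref{prop:key} with $g=f$. If $f$ has an end in $U$ and $U$ is trivial, then $e$ and $f$ share an end. In the remaining case $f\in X_U$, and we apply the proposition with an edge $g$ given by Lemma~\ref{lem:G}(c). So $e$ and $f$ are coherent.

If $Y$ contains all marked edges, they have no common end by Lemma~\ref{lem:G}(c). Otherwise $Y$ contains light edges of two different classes. This proves the second claim. The third is clear if $|Y|=2$, so assume that $|Y|\ge3$. Then some three edges of $Y$ have no common end.

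Any three edges of $Y$ without a common end lie on a cycle. If they are pairwise disjoint, this follows from (F1) and Lemma~\ref{lem:G}(b). If two of them share an end $v$, it holds because $G-v$ is $2$-connected. It follows that three edges of $Y$ have a common end whenever they lie on three internally disjoint $p$--$q$ paths, one on each. Indeed, orient them from $p$ to $q$. By coherence, every cycle through two of them traverses one forwards and one backwards, so no cycle contains all three.

Let $C$ be a cycle with the most edges of $Y$. It has at least three. Suppose that $g\in Y$ is not on $C$. There is a path through $g$ that shares exactly its ends $p,q$ with $C$. By the choice of $C$, both $p$--$q$ segments of $C$ contain an edge of $Y$. Let one contain $e$ and $e'$, and the other $f$. Both $\{e,f,g\}$ and $\{e',f,g\}$ have a common end. It is the only common end of $f$ and $g$, and it is $p$ or $q$. But only one edge of a segment is incident with this vertex, a contradiction.
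\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition is necessary by Proposition~\ref{prop:easy}. If it is not sufficient, then by Lemma~\ref{lem:encode} the graph $\Gamma$ of Section~\ref{sec:sep} exists. Let $\Omega$ be the set of ends of the edges of $Y$, ordered by the cycle of Lemma~\ref{lem:cycle}. It has at least three vertices and contains all nontrivial classes of $G$, so it contains both ends of every marked edge. By Lemma~\ref{lem:cross}, there is no cross.

Let $W_1,W_2$ be as in (F2), with $W_2\setminus W_1\ne\emptyset$. As $G$ is $3$-connected, $S:=W_1\cap W_2$ has three vertices, and $G[W_2]$ satisfies the hypothesis of (F3). The edges at $W_2\setminus W_1$ are not marked, so they form a piece of $\Gamma$ with terminal set $S$. By Proposition~\ref{prop:tripod} and (F3), $G[W_2]$ can be drawn in a disc with $S$ on the boundary.

By (F2), $G$ has a plane drawing with $\Omega$ on the outer face. Faces of $3$-connected plane graphs are bounded by induced cycles, so all marked edges lie on the outer face. By Lemma~\ref{lem:basic}(b), $\Gamma$ has the EJ property, a contradiction.
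\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
We have shown that every weighted graph without the EJ property has a forbidden minor. For the graph of a minimal obstruction, this minor is reached by (M2) alone. That operation creates a light cycle, and the forbidden graphs have none. So the graph is itself forbidden, and Lemma~\ref{lem:encode} gives the equivalence.

The matrices $A_3$ and $A_6$ are minimal obstructions~\cite{DMZ,DP}. By~\cite[Lemmas~4.1--4.3]{DP}, every minor of $A_7$ is encoded by a minor of $G_7$. So it remains to see that neither $G_3$ nor $G_6$ is a minor of $G_7$. A minor $G_3$ would give two light edges that are not coherent, but each two probes of $G_7$ share an end. The graph $G_6$ has seven vertices of degree at least $3$, and $G_7$ has only five.
\end{proof}

\section{Open questions}\label{sec:open}

The THM matrices with a regular matroid include all totally unimodular matrices with some doubled columns. Our arguments use vertices and classes throughout, and they do not cover this larger class.

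\begin{question}
Does Theorem~\ref{thm:main} remain true when $M(A)$ is only assumed to be regular?
\end{question}

An edge that holds a class together cannot be deleted, so the minor relation of weighted graphs differs from that of ordinary graphs.

\begin{question}
Can the EJ property of a weighted graph be tested in polynomial time?
\end{question}

\begin{thebibliography}{99}\small
\bibitem{AK} G.~Appa and B.~Kotnyek, \emph{Rational and integral $k$-regular matrices}, Discrete Math. \textbf{275} (2004), 1--15.
\bibitem{CGZ} M.~Conforti, A.~M.~H. Gerards and G.~Zambelli, \emph{Mixed-integer vertex covers on bipartite graphs}, IPCO 2007, Lecture Notes in Comput. Sci. 4513, 324--336.
\bibitem{DP} A.~Del Pia, \emph{The Gerards--Schrijver conjecture on the Edmonds--Johnson property is false}, arXiv:2611.28580, 2026.
\bibitem{DMZ} A.~Del Pia, A.~Musitelli and G.~Zambelli, \emph{On matrices with the Edmonds--Johnson property arising from bidirected graphs}, J. Combin. Theory Ser. B \textbf{130} (2018), 49--91.
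\bibitem{DZ} A.~Del Pia and G.~Zambelli, \emph{Half-integral vertex covers on bipartite bidirected graphs: total dual integrality and cut-rank}, SIAM J. Discrete Math. \textbf{23} (2009), 1281--1296.
\bibitem{EJ} J.~Edmonds and E.~L. Johnson, \emph{Matching, Euler tours and the Chinese postman}, Math. Programming \textbf{5} (1973), 88--124.
\bibitem{GS} A.~M.~H. Gerards and A.~Schrijver, \emph{Matrices with the Edmonds--Johnson property}, Combinatorica \textbf{6} (1986), 365--379.
\bibitem{KNTW} K.~Kawarabayashi, S.~Norine, R.~Thomas and P.~Wollan, \emph{$K_6$ minors in large $6$-connected graphs}, arXiv:1203.2192.
\bibitem{LEC} A.~Lempel, S.~Even and I.~Cederbaum, \emph{An algorithm for planarity testing of graphs}, Theory of Graphs (Rome, 1966), Gordon and Breach, 1967, 215--232.
\bibitem{Lov} L.~Lov\'asz, \emph{Combinatorial Problems and Exercises}, North-Holland, 1979.
\bibitem{Mur} K.~Murota, \emph{Discrete Convex Analysis}, SIAM, 2003.
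\bibitem{Oxl} J.~Oxley, \emph{Matroid Theory}, second edition, Oxford University Press, 2011.
\bibitem{RS} N.~Robertson and P.~D. Seymour, \emph{Graph minors. IX. Disjoint crossed paths}, J. Combin. Theory Ser. B \textbf{49} (1990), 40--77.
\bibitem{RST} N.~Robertson, P.~D. Seymour and R.~Thomas, \emph{Hadwiger's conjecture for $K_6$-free graphs}, Combinatorica \textbf{13} (1993), 279--361.
\bibitem{Sey} P.~D. Seymour, \emph{Adjacency in binary matroids}, European J. Combin. \textbf{7} (1986), 171--176.
\end{thebibliography}

\end{document}
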